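# Likelihood Ratios in Monotone Binary Regression with Many Control Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partially linear logistic model with a monotone component and a fixed number $d$ of controls, the likelihood ratio statistic for the regression function at a point converges to the Banerjee–Wellner law $\mathbb D$. We find its limits when $d$ grows with the sample size $n$, in the range $d\le n^{5/6-\gamma}$ for any fixed $\gamma>0$. We assume well-conditioned sub-Gaussian controls with Lipschitz conditional moments, a coefficient vector of bounded norm, and a monotone component with continuous positive derivative. No sparsity is assumed.

There are two transitions. At a bounded control vector, the limit $\mathbb D$ persists for $d=o(n^{2/3})$, and this range cannot be enlarged. At an independent control vector with bounded second-moment matrix and norm of order $\sqrt d$, the limit is $\mathbb D$ for $d\ll n^{1/3}$ and $\chi^2_1$ for $d\gg n^{1/3}$. In between, it is an infimal convolution of the two limiting likelihood ratio curves. In both settings, a recentred and recalibrated likelihood ratio interval has asymptotically exact coverage throughout the range $d\le n^{5/6-\gamma}$.

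**Keywords:** convex minorants, increasing dimension, jackknife, likelihood ratio statistic, phase transition, semiparametric binary regression.

## 1 INTRODUCTION

Let $\Delta$ be a binary outcome, $Z$ a real covariate whose effect is known to be monotone, and $X\in\mathbb R^d$ a vector of controls. We observe $n$ independent copies of $(\Delta,X,Z)$ from the model
$$\operatorname{logit}P(\Delta=1\mid X,Z)=\beta_0^TX+\psi_0(Z),\qquad \psi_0\text{ nondecreasing}.\tag{1.1}$$
The target is the log-odds $\theta_0=\beta_0^Tx+\psi_0(z_0)$ at a point $(x,z_0)$. Banerjee, Mukherjee and Mishra (2009, Theorem 3.3), henceforth BMM, showed that for fixed $d$ the likelihood ratio statistic for $\theta_0$ converges to the law $\mathbb D$ of Banerjee and Wellner (2001), whatever $x$ may be. The reason is that $\beta_0$ is estimated at rate $n^{-1/2}$, which is negligible against the rate $n^{-1/3}$ for $\psi_0(z_0)$.

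With many controls this reason no longer applies. The error in $\beta_0$ has norm of order $\sqrt{d/n}$, which exceeds $n^{-1/3}$ once $d\gg n^{1/3}$. This paper determines what happens for $d\le n^{5/6-\gamma}$. Our assumptions, (A.1)–(A.4) in Section 3, ask for well-conditioned sub-Gaussian controls with Lipschitz conditional moments, bounded $\|\beta_0\|$, and a continuous positive $\psi_0'$. There are three contributions.

First, we obtain the limit of the whole likelihood ratio curve (Theorem 3.2). After a shift by an explicit bias $B_n$, it is the infimal convolution of a Banerjee–Wellner curve and an independent Gaussian parabola. The point $x$ may be bounded, or drawn independently of the sample with bounded second-moment matrix. If $d\le n^{2/3-\gamma}$, it may be any deterministic vector.

Secondly, we locate the boundaries of the BMM calibration (Corollary 3.1). For bounded $x$, the limit is $\mathbb D$ if and only if $n^{1/3}B_n\to0$. This always holds when $d=o(n^{2/3})$, and it fails in simple examples otherwise. For an independent $x$ with $\|x\|^2$ of order $d$, such as the controls of a typical new subject, the limit changes from $\mathbb D$ to $\chi^2_1$ already at $d\asymp n^{1/3}$. Beyond that point a nominal 95% interval calibrated by $\mathbb D$ has limiting coverage of about 87%.

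Thirdly, we give one data-driven likelihood ratio interval that is asymptotically exact in all these regimes, including those with $d\gg n^{2/3}$ (Theorem 3.3). We treat only the logit link, and we do not claim that the exponent $5/6$ is optimal.

The closest earlier work, apart from BMM, is Banerjee, Biswas and Ghosh (2006) on a related binary model and Huang (2002) on partially linear least squares, both with $d$ fixed. Pointwise inference for monotone functions was developed further by Banerjee (2007), Groeneboom and Jongbloed (2015) and Deng, Han and Zhang (2021). Doss (2025) gives likelihood ratio intervals for a monotone treatment effect curve with estimated nuisance functions. Cheng and Shang (2015) study joint likelihood ratio tests in partially linear models with a smooth component. We know of no published limit theory for the likelihood ratio in (1.1) with $d\to\infty$.

For parametric models of growing dimension, see Portnoy (1988), Sur, Chen and Candès (2019), and Lin et al. (2024), who justify the jackknife for smooth estimating equations when $d^{3/2}\ll n$. Chardon, Pathak and Zhivotovskiy (2026) find a boundary at $n^{2/3}$ for the $\chi^2_d$ approximation in null Gaussian-design logistic regression. Our boundary at $n^{2/3}$ concerns a scalar hypothesis, and arises when a bias of order $d/n$ meets cube-root noise.

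The main technical difficulty is that the isotonic fit is not a smooth function of the data. We therefore analyse a smooth auxiliary estimator, by the leave-one-out method of El Karoui et al. (2013). Its offset is chosen to cancel the conditional bias of the residuals. We then compare it with the maximum likelihood estimator (MLE) through a two-sided quadratic bound for the profile likelihood.

Section 2 defines the statistics, Section 3 states the results, and the Appendix (Section 4) contains their proofs.

## 2 MLES AND LIKELIHOOD RATIOS

Put $\rho(t)=\log(1+e^t)$ and $\phi_i(t)=\rho(t)-\Delta_it$. The negative log-likelihood is
$$L(\beta,\psi)=\sum_{i=1}^n\phi_i\big(\beta^TX_i+\psi(Z_i)\big).$$
It is minimized over all $\beta\in\mathbb R^d$ and all nondecreasing $\psi$, without bounds or penalties. Whenever the order of the indices matters, the observations are labelled so that $Z_1<\dots<Z_n$.

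### 2.1 The Profile Likelihood for $\beta$

For fixed $\beta$, the infimum over $\psi$ is attained by a vector $\hat\psi^{(\beta)}\in[-\infty,\infty]^n$. It equals $-\infty$ on the initial run of zeros among the $\Delta_i$ and $+\infty$ on the final run of ones, and it is finite in between. The residuals $e_i=\Delta_i-\rho'(\beta^TX_i+\hat\psi_i^{(\beta)})$ vanish where the fit is infinite. The Kuhn–Tucker conditions are
$$\sum_{i\le j}e_i\ge0\ \text{ for all }j,\quad\text{with equality if }j=n\text{ or }\hat\psi^{(\beta)}_j<\hat\psi^{(\beta)}_{j+1}.\tag{2.1}$$
A *block* is a maximal set of indices on which the fit is constant. Define the convex function
$$\mathrm{lrtbeta}_n(\beta)=2\{\inf_\psi L(\beta,\psi)-\inf L\}.$$
An MLE $\hat\beta$ is a zero of this function, selected measurably from the sample, and $\hat\psi$ is a nondecreasing interpolation of $\hat\psi^{(\hat\beta)}$.

### 2.2 The Likelihood Ratio Statistic for the Regression Function at a Point

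The statistic of interest is
$$\mathrm{lrt}_n(\theta)=2\Big\{\inf_{\beta^Tx+\psi(z_0)=\theta}L(\beta,\psi)-\inf L\Big\}.$$
For $x=0$ it is the statistic (2.6) of BMM. With $R_n(\beta,y)=2\{\inf_{\psi(z_0)=y}L(\beta,\psi)-\inf_\psi L(\beta,\psi)\}$, we have
$$\mathrm{lrt}_n(\theta)=\inf\{\mathrm{lrtbeta}_n(\beta)+R_n(\beta,y):\ \beta^Tx+y=\theta\}.\tag{2.2}$$
The sum in braces is jointly convex in $(\beta,y)$.

Let $j_0=\#\{i:Z_i<z_0\}$, and for $0\le j\le n$ put
$$S_{\beta,y}(j)=\Big(\sum_{i\le j}-\sum_{i\le j_0}\Big)\{\Delta_i-\rho'(\beta^TX_i+y)\},\qquad Q_\beta(y)=\min_{j\le j_0}S_{\beta,y}(j)-\min_{j\ge j_0}S_{\beta,y}(j).$$
The function $Q_\beta$ is continuous and nondecreasing. The next formula is an integrated form of the switching relation of Groeneboom (1989).

**Proposition 1.** *If $Q_\beta(\hat y)=0$, then $R_n(\beta,y)=2\int_{\hat y}^yQ_\beta(t)\,dt$ for all $y$.*

*Proof.* The constraint $\psi(z_0)=y$ separates the indices $i\le j_0$ from the indices $i>j_0$. For $y\le\psi_{j_0+1}\le\dots\le\psi_n$, let $j(t)=j_0+\#\{i>j_0:\psi_i\le t\}$. Then
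$$\sum_{i>j_0}\phi_i(\beta^TX_i+\psi_i)=\sum_{i>j_0}\phi_i(\beta^TX_i+y)+\int_y^\infty\{S_{\beta,t}(j(t))-S_{\beta,t}(n)\}\,dt.$$
The increments of $S_{\beta,t}$ decrease in $t$, so its largest minimizer over $j\ge j_0$ is nondecreasing in $t$. The infimum over $\psi$ is therefore obtained by minimizing the integrand for each $t$. Its derivative in $y$ is $-\min_{j\ge j_0}S_{\beta,y}(j)$. By reflection, the left half contributes $\min_{j\le j_0}S_{\beta,y}(j)$. Thus $R_n(\beta,\cdot)$ is convex with derivative $2Q_\beta$, and its infimum is zero. □

## 3 ASYMPTOTIC RESULTS

The dimension $d\ge1$, the vectors $\beta_0$ and $x$, and the law of $X$ given $Z$ may depend on $n$. Norms are Euclidean or operator norms, and $\kappa=d/n$. Write
$$\eta=\beta_0^TX+\psi_0(Z),\qquad r=\Delta-\rho'(\eta),\qquad w=\rho''(\eta),\qquad \dot w=\rho'''(\eta),$$
and define
$$v(z)=E(w\mid Z=z),\qquad m(z)=\frac{E(wX\mid Z=z)}{v(z)},\qquad U=X-m(Z),$$
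$$I_0=E(wUU^T),\qquad q(z)=d^{-1}E(\dot w\,U^TI_0^{-1}U\mid Z=z).$$
Then $E(wU\mid Z)=0$. The efficient score for $\beta$ is $Ur$, and $I_0$ is the efficient information. We assume the following, with constants $K<\infty$ and $\gamma>0$ that do not depend on $n$.

**(A.1)** $Z$ has a continuous positive density $f_Z$ on $[0,1]$, the function $\psi_0$ has a continuous positive derivative on $[0,1]$, and $0<z_0<1$. These three objects do not depend on $n$.

**(A.2)** $\|\beta_0\|\le K$, and $E\{\exp((u^TX)^2/K^2)\mid Z=z\}\le2$ for all $z$ and all unit vectors $u$. The eigenvalues of $E\operatorname{Var}(X\mid Z)$ are at least $1/K$.

**(A.3)** The functions $m$, $v$ and $q$ are $K$-Lipschitz.

**(A.4)** One of the following holds:

- (a) $d\le n^{5/6-\gamma}$, and $x$ is independent of the sample with $\|E(xx^T)\|\le K$;
- (b) $d\le n^{2/3-\gamma}$, and $x$ is an arbitrary deterministic vector.

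**Remarks:** Case (a) covers bounded deterministic $x$ and independent draws from the law of $X$.

Conditions (A.2) and (A.3) hold for bounded $\|\beta_0\|$ if $X=m_0(Z)+V$, where $m_0$ is bounded and Lipschitz, and $V$ is independent of $Z$ and sub-Gaussian with covariance bounded below. Indeed, given $V$, the weights $w,\dot w$ are bounded and Lipschitz in $z$, and $U^TI_0^{-1}U$ has Lipschitz constant $O(1+\|V\|)$.

The condition on $m$ corresponds to (A.6) of BMM, while those on $v$ and $q$ are additional. When $d\le n^{2/3-\gamma}$, Theorems 3.1 and 3.2 need no condition on $q$, and need only continuity of $v$ at $z_0$, uniformly in $n$ (Remark 4.1). The proof in BMM also uses this continuity, so their fixed-dimensional limit is a special case.

Let $a=x-m(z_0)$. The bias is described by
$$b(z)=-\frac{\kappa\,q(z)}{2v(z)},\qquad \bar\delta=-\frac1{2n}I_0^{-1}E(\dot w\,U\,U^TI_0^{-1}U),\qquad B_n=b(z_0)+a^T\bar\delta.\tag{3.1}$$
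This is a semiparametric counterpart of the bias formula of Cordeiro and McCullagh (1991). Both $\sup|b|$ and $\|\bar\delta\|$ are $O(\kappa)$. The nonparametric and parametric scales are
$$\tau_n=\Big\{\frac{\psi_0'(z_0)}{2n\,v(z_0)f_Z(z_0)}\Big\}^{1/3}\asymp n^{-1/3},\qquad \sigma_n=\Big(\frac{a^TI_0^{-1}a}{n}\Big)^{1/2}.$$
We put $\nu_n=\tau_n+\sigma_n$ and $p_n=\sigma_n/\nu_n$.

**Theorem 3.1** *Under (A.1)–(A.4), an MLE $\hat\beta$ exists with probability tending to one, and*
$$a^T(\hat\beta-\beta_0)=a^T\bar\delta+\frac1n\sum_{i=1}^na^TI_0^{-1}U_ir_i+o_p(\nu_n).\tag{3.2}$$
*Moreover, for each $M<\infty$,*
$$\sup_{\|t\|\le M}\big|\mathrm{lrtbeta}_n(\hat\beta+t/\sqrt n)-t^TI_0t\big|\to_p0.\tag{3.3}$$

We next describe the limit processes. Let $W$ be a standard two-sided Brownian motion, and put
$$Q(s)=\min_{h\le0}\{W(h)+h^2-sh\}-\min_{h\ge0}\{W(h)+h^2-sh\}.$$
Let $g_{1,1}$ be the slope of the greatest convex minorant of $W(h)+h^2$. Let $g^0_{1,1}$ be formed from the slopes of the separate minorants on the two half-lines, truncated above at zero on the left and below at zero on the right. The Banerjee–Wellner variable is $\mathbb D=\int\{g_{1,1}^2-(g^0_{1,1})^2\}$.

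With $\hat s=g_{1,1}(0)$ and a standard normal $G$ independent of $W$, define for $0\le p\le1$
$$\mathbb D(s)=2\int_{\hat s}^sQ(t)\,dt,\qquad \mathbb L_p(\zeta)=\min\{\mathbb D(s)+(g-G)^2:\ (1-p)s+pg=\zeta\}.\tag{3.4}$$
Thus $\mathbb L_0(\zeta)=\mathbb D(\zeta)$ and $\mathbb L_1(\zeta)=(\zeta-G)^2$. Let $F_p$ be the distribution function of $\mathbb L_p(0)$.

**Lemma 3.1**

*(a) Almost surely, $Q$ is continuous and strictly increasing, $Q(\hat s)=0$, and $\mathbb D(0)=\mathbb D$.*

*(b) $E\mathbb D<\infty$, and $E\mathbb D(s)>E\mathbb D$ for $s\ne0$.*

*(c) The map $(p,y)\mapsto F_p(y)$ is continuous on $[0,1]\times\mathbb R$.*

The following is the main result. Its condition on $p_n$ always holds along subsequences. We allow a random limit $p$ because $x$ may be random.

**Theorem 3.2** *Assume (A.1)–(A.4) and $p_n\to_dp$, and take $p$ independent of $(W,G)$. Then, jointly with $p_n$,*
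$$\mathrm{lrt}_n(\theta_0+B_n+\nu_n\zeta)\ \to_d\ \mathbb L_p(\zeta)$$
*as processes in $\zeta\in\mathbb R$, in the topology of locally uniform convergence. The left side tends to infinity in probability along any $\zeta=\zeta_n$ with $|\zeta_n|\to_p\infty$. Furthermore,*
$$\frac{\hat\beta^Tx+\hat\psi(z_0)-\theta_0-B_n}{\nu_n}\to_d(1-p)\,g_{1,1}(0)+pG.$$

**Corollary 3.1** *Assume (A.1)–(A.3) and (A.4)(a).*

*(i) Let $x$ be deterministic and bounded. Then $\mathrm{lrt}_n(\theta_0)\to_d\mathbb D$ if and only if $n^{1/3}B_n\to0$, and this holds whenever $d=o(n^{2/3})$. If $B_n/\tau_n\to\zeta\in\mathbb R$, the limit is $\mathbb D(-\zeta)$. If $n^{1/3}|B_n|\to\infty$, then $\mathrm{lrt}_n(\theta_0)\to_p\infty$.*

*(ii) Let $d/\|x\|^2=O_p(1)$. Then $\mathrm{lrt}_n(\theta_0)\to_d\mathbb L_p(0)$ whenever $p_n\to_dp$. The limit is $\mathbb D$ if $d/n^{1/3}\to0$ and $\chi_1^2$ if $d/n^{1/3}\to\infty$. If $d\asymp n^{1/3}$, then $0<p<1$ almost surely.*

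**An example:** Let $X$ be uniform on $\{-1,1\}^d$ and independent of $Z$, and let $\beta_0=0$. Put $\bar w=E\rho''(\psi_0(Z))$. Then $m=0$, $I_0$ is $\bar w$ times the identity, $\bar\delta=0$, and
$$B_n=\frac dn\cdot\frac{\rho'(\psi_0(z_0))-1/2}{\bar w}.$$
Suppose $\psi_0(z_0)\ne0$ and $d\le n^{5/6-\gamma}$. At $x=0$ the limit $\mathbb D$ holds exactly when $d=o(n^{2/3})$, and the coverage of the BMM interval tends to zero when $d\gg n^{2/3}$.

If instead $x$ is an independent copy of $X$, part (ii) applies. The 95% point of $\mathbb D$ is about 2.28, so for $d\gg n^{1/3}$ the limiting coverage is about $P(\chi^2_1\le2.28)\approx0.87$.

**Construction of confidence sets:** It remains to estimate $B_n$ and $p_n$. Let $A_n=[z_0-n^{-1/4},z_0+n^{-1/4}]$ and $J_n=\{i:Z_i\in A_n\}$, and put
$$\bar\theta=\hat\beta^Tx+|J_n|^{-1}\sum_{i\in J_n}\hat\psi(Z_i).$$
Split the unsorted sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Compute $\bar\theta^{(1)}$ and $\bar\theta^{(2)}$ from the two parts, with the same window $A_n$, and set
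$$\hat B_n=\frac{n_1\bar\theta^{(1)}+n_2\bar\theta^{(2)}}n-\bar\theta.$$
This is the half-sample jackknife of Quenouille (1949). See Dhaene and Jochmans (2015) and Cattaneo, Jansson and Ma (2019) for jackknife corrections with many nuisance parameters. Averaging over $A_n$ removes the cube-root noise that a jackknife of $\hat\psi(z_0)$ would retain.

Let $\hat\sigma_n$ be half the length of the interval $\{\beta^Tx:\mathrm{lrtbeta}_n(\beta)\le1\}$, and put
$$\hat\tau_n^3=\frac{\max_{J_n}\hat\psi(Z_i)-\min_{J_n}\hat\psi(Z_i)}{2\sum_{J_n}\rho''(\hat\beta^TX_i+\hat\psi(Z_i))},\qquad \hat p_n=\frac{\hat\sigma_n}{\hat\sigma_n+\hat\tau_n}.$$

**Theorem 3.3** *Under (A.1)–(A.4), $\hat B_n-B_n=o_p(\nu_n)$ and $\hat p_n-p_n\to_p0$. For $0<\alpha<1$, the interval*
$$\big\{\theta:\ F_{\hat p_n}\big(\mathrm{lrt}_n(\theta+\hat B_n)\big)\le1-\alpha\big\}$$
*contains $\theta_0$ with probability tending to $1-\alpha$, and its length is $O_p(\nu_n)$.*

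Applying $\rho'$ gives an interval for the conditional probability. For bounded $x$ one may replace $\hat p_n$ by zero. The interval is then the BMM interval translated by $-\hat B_n$.

## 4 APPENDIX

### 4.1 Conventions and Bounds for the Design

Positive constants $c,C$ do not depend on $n$ and may change from line to line. In both cases of (A.4), $\kappa\le n^{-1/6-\gamma}$. Each derivative of $\rho$ is bounded, and $|\rho'''|\le\rho''$ gives
$$e^{-|s|}\le\rho''(t+s)/\rho''(t)\le e^{|s|}.\tag{4.1}$$
In particular $1/w\le4e^{|\eta|}$. By (A.2), $v\ge c$, $\|m\|\le C$, and $U$ is uniformly sub-Gaussian given $Z$. For a unit vector $u$,
$$K^{-2}\le\{E(u^TU)^2\}^2\le u^TI_0u\cdot E\{(u^TU)^2/w\},$$
so the eigenvalues of $I_0$ lie in $[c,C]$. After a linear change of coordinates we assume that $I_0=I$, the identity. The supremum and Lipschitz constant of $b$, and $\|\bar\delta\|$, are $O(\kappa)$.

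An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Following the usage of random matrix theory, we write $V\prec B$, or $V=O_\prec(B)$, if $\|V\|\le n^\epsilon B$ w.o.p. for every $\epsilon>0$, uniformly in any further indices. Such bounds survive unions over polynomially many indices. We use two more facts repeatedly.

- If $V$ is independent of observation $i$, then $U_i^TV\prec\|V\|$.
- Let $B\ge n^{-C}$ be deterministic, and let each moment of $V$ grow at most polynomially in $n$. By the Hölder and Markov inequalities, $V\prec B$ if and only if every $L_k$ norm of $V$ is $O(n^\epsilon B)$ for all $\epsilon>0$. The bound then passes to conditional expectations.

For a vector $f$ indexed in the order of the $Z_i$, put $\mathrm{TV}(f)=\sum_i|f_{i+1}-f_i|$. The letter $J$ denotes a nonempty interval of these indices, and $b_i=b(Z_i)$.

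**Lemma 4.1**

*(a) $U_i\prec\sqrt d$ and $1/w_i\prec1$. Simultaneously for all intervals $A\subset[0,1]$, each of $1+n|A|$ and $1+\#\{i:Z_i\in A\}$ is $O_\prec$ of the other.*

*(b) Simultaneously for all index sets $\mathcal S$ and all $f\in\mathbb R^n$,*
$$\sum_{\mathcal S}U_iU_i^T\prec|\mathcal S|+d,\qquad \sum_{\mathcal S}U_if_i\prec(|\mathcal S|+d)^{1/2}\|f\|.$$

*(c) We have*
$$\frac1n\sum w_iU_iU_i^T-I\prec\sqrt\kappa,\qquad \frac1n\sum U_ir_i\prec\sqrt\kappa,\qquad \frac1n\sum w_iU_ib_i\prec\kappa^{3/2}.$$
*Both $\sum_Jr_i$ and $\sum_J\{w_i-v(Z_i)\}$ are $O_\prec(|J|^{1/2})$.*

*(d) Simultaneously for all $f\in\mathbb R^n$,*
$$\sum w_iU_if_i\prec(\sqrt d+n^{5/18})\|f\|+n^{4/9}\,\mathrm{TV}(f).$$

*Proof.* Parts (a) and (c) follow from sub-Gaussian tails and the Hoeffding and Bernstein inequalities. For (a) use a grid of mesh $1/n$. For (c) use a $1/4$-net of the unit sphere with at most $9^d$ points (Vershynin, 2018, Chapters 2 and 4).

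For (b), we have $E\exp\{c\sum_{\mathcal S}(u^TU_i)^2\}\le2^{|\mathcal S|}$ for each unit $u$. Apply Markov's inequality, and sum over the net and over the at most $n^k$ sets of size $k$.

For (d), condition on the $Z_i$ and let $k=\lceil n^{5/9}\rceil$. For unit vectors $u$ and $\bar f$, the sum $\sum w_i\bar f_i\,u^TU_i$ is centred and uniformly sub-Gaussian. There are at most $n^k$ partitions of the indices into at most $k$ intervals. For each partition use nets in $u$ and in the vectors $\bar f$ that are constant on its pieces. This gives $\sum w_iU_i\bar f_i\prec\sqrt{d+k}\,\|\bar f\|$ simultaneously for all such step vectors.

For arbitrary $f$, a greedy construction gives at most $k$ intervals on each of which $f$ oscillates by at most $\mathrm{TV}(f)/k$. Averaging on these intervals gives $\bar f$ with $\|\bar f\|\le\|f\|$ and $\|f-\bar f\|\le\sqrt n\,\mathrm{TV}(f)/k$. Apply (b) to the remainder. □

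We also use the following consequence of Theorem 2 of Boucheron et al. (2005). Let $T$ be a function of independent observations, and let $T_i'$ be its value when observation $i$ is replaced by an independent copy. For $k\ge2$,
$$\|T-ET\|_{L_k}\le C_k\Big\|\Big\{\sum_i(T-T_i')^2\Big\}^{1/2}\Big\|_{L_k}.\tag{4.2}$$
If $T_i$ does not involve observation $i$, then $|T-T_i'|\le|T-T_i|+|T_i'-T_i|$. It therefore suffices to bound leave-one-out differences.

### 4.2 A Smooth Auxiliary Estimator

Let $\tilde\delta$ be the minimizer of smallest norm, over the unit ball, of
$$\tilde L(\delta)=\sum_i\phi_i(\eta_i+b_i+U_i^T\delta).$$
Put $\tilde\eta_i=\eta_i+b_i+U_i^T\tilde\delta$, $\tilde r_i=\Delta_i-\rho'(\tilde\eta_i)$ and $\xi=n^{-1}\sum U_ir_i$.

**Lemma 4.2**

*(a) W.o.p. $\sum U_i\tilde r_i=0$. Also $\tilde\delta\prec\sqrt\kappa$ and $\tilde\eta_i-\eta_i\prec\sqrt\kappa$.*

*(b) There is a deterministic $\lambda$ with $\lambda-\bar\delta\prec\kappa^2$ such that $u^T(\tilde\delta-\xi-\lambda)\prec\sqrt{\kappa/n}$ for each deterministic unit vector $u$.*

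*(c) $\sum_J(\tilde r_i-r_i)\prec\sqrt{\kappa|J|}+(\kappa^2+n^{-1/2})|J|$.*

*Proof.* The observations are unsorted until the last paragraph. Let $\tilde L_i$, $\tilde\delta^{(i)}$ and $\xi^{(i)}$ be obtained by omitting observation $i$, keeping $b$ and the factor $1/n$ unchanged. Put $D_i=\tilde\delta-\tilde\delta^{(i)}$.

*Step 1: stability.* Uniformly for $\|\delta\|\le\kappa^{1/4}$, Lemma 4.1(b) shows that only $O_\prec(n\sqrt\kappa)$ indices have $|U_j^T\delta|>1$. Discard these indices and use (4.1) on the others. By Lemma 4.1(b,c), w.o.p. the Hessians of $\tilde L$ and of every $\tilde L_i$ are at least $cnI$ on this ball. Their gradients at zero are $O_\prec(n\sqrt\kappa)$. Hence $\tilde\delta$ and all $\tilde\delta^{(i)}$ are w.o.p. stationary points, of norm $O_\prec(\sqrt\kappa)$.

Since $\nabla\tilde L_i(\tilde\delta)=U_i\tilde r_i$, strong convexity gives $D_i\prec\sqrt d/n$. Independence gives $U_i^T\tilde\delta^{(i)}\prec\sqrt\kappa$. It follows that $U_j^T\tilde\delta$ and $U_j^T\tilde\delta^{(i)}$ are $O_\prec(\sqrt\kappa)$ for all $i,j$. This proves (a).

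The Hessian $H_i$ of $\tilde L_i$ at $\tilde\delta^{(i)}$ therefore satisfies $H_i/n-I\prec\sqrt\kappa$. Put $M_i=H_i^{-1}$ if $\|H_i/n-I\|\le1/2$, and $M_i=I/n$ otherwise. This matrix is independent of observation $i$, so $U_j^TM_iU_i\prec\sqrt d/n$ for $j\ne i$. By Taylor's formula and Lemma 4.1(b),
$$\nabla\tilde L_i(\tilde\delta^{(i)}+M_iU_i\tilde r_i)=U_i\tilde r_i+O_\prec(\sqrt n\cdot\sqrt n\,d/n^2).$$
Strong convexity now yields
$$D_i=M_iU_i\tilde r_i+O_\prec(\kappa/n),\qquad nM_i-I\prec\sqrt\kappa.\tag{4.3}$$
In particular, $V^TD_i\prec\|V\|/n$ whenever $V$ does not involve observation $i$.

*Step 2: moments of a leave-one-out prediction.* Let $E_1$ denote expectation given $(X_1,Z_1)$. Put $Y=U_1^T\tilde\delta^{(1)}$, $h=\|U_1\|^2/n$ and $\lambda=E\tilde\delta^{(1)}$. We claim that
$$E_1Y=U_1^T\lambda\prec\kappa,\qquad E_1Y^2=h+O_\prec(\kappa^2),\qquad E_1Y^3\prec\kappa^2.\tag{4.4}$$
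In this step all sums omit the index 1. Write $\delta=\tilde\delta^{(1)}$, $\xi_1=\xi^{(1)}$ and $\Xi=n^{-1}\sum w_jU_jU_j^T-I$. Expanding the score equation and using Lemma 4.1(b,c), we get
$$\delta=\xi_1-\Xi\delta-\frac1{2n}\sum\dot w_jU_j(U_j^T\delta)^2+O_\prec(\kappa^{3/2}).$$
Thus $\delta-\xi_1\prec\kappa$. As $E\xi_1=0$, we have $\lambda\prec\kappa$, which gives the first claim.

Separating the $j$th term of $\xi_1$ shows that $U_j^T\xi_1\prec\sqrt\kappa$. So the vector with entries $(U_j^T\delta)^2-(U_j^T\xi_1)^2$ has norm $O_\prec(\sqrt n\,\kappa^{3/2})$, and
$$\delta=\xi_1+\xi_2+O_\prec(\kappa^{3/2}),\qquad \xi_2=-\Xi\xi_1-\frac1{2n}\sum\dot w_jU_j(U_j^T\xi_1)^2\prec\kappa.$$
All these vectors are independent of $U_1$. With $Y_k=U_1^T\xi_k$, it follows that
$$Y^2=Y_1^2+2Y_1Y_2+O_\prec(\kappa^2),\qquad Y^3=Y_1^3+O_\prec(\kappa^2).$$
Here $E_1Y_1^2=(1-1/n)h$ and $|E_1Y_1^3|\le C\|U_1\|^3/n^2\prec\kappa^2$.

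Given the covariates, $r_j$ has variance $w_j$ and third moment $\dot w_j$. Therefore
$$E(\xi_2\xi_1^T)=-\frac1nE(\Xi+\Xi^2)-\frac1{2n^4}\sum_{j,l}E\{\dot w_j\dot w_l(U_j^TU_l)^2U_jU_l^T\}.$$
We have $E\Xi=-I/n$ and $E\Xi^2\prec\kappa$. By Hölder's inequality, a term of the double sum has norm at most $Cd$ if $j\ne l$, and at most $Cd^2$ if $j=l$. Hence $E(\xi_2\xi_1^T)\prec\kappa/n$ and $E_1(Y_1Y_2)\prec\kappa^2$. This proves (4.4).

*Step 3: the mean residual.* Put $h'=U_1^TM_1U_1=h+O_\prec(\kappa^{3/2})$. By (4.3),
$$\tilde\eta_1-\eta_1=Y+b_1+h'\tilde r_1+O_\prec(\kappa^2).$$
In particular $\tilde r_1=r_1-w_1Y+O_\prec(\kappa)$. Substituting this back and expanding $\rho'$ to third order gives
$$\begin{aligned}\tilde r_1={}&r_1-w_1(Y+b_1+h'r_1-w_1hY)\\&-\tfrac12\dot w_1\{Y^2+2Y(b_1+h'r_1)\}-\tfrac16\rho^{(4)}(\eta_1)Y^3+O_\prec(\kappa^2).\end{aligned}$$
Neither $Y$ nor $h'$ involves $\Delta_1$, so the terms containing $r_1$ have conditional mean zero. By (4.4),
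$$E_1\tilde r_1=-w_1(b_1+U_1^T\lambda)-\tfrac12\dot w_1h+O_\prec(\kappa^2).\tag{4.5}$$
The definition of $b$ and the identity $E(wU\mid Z)=0$ now give
$$E(\tilde r_1\mid Z_1)\prec\kappa^2.\tag{4.6}$$
By (a) and exchangeability, $E(U_1\tilde r_1)=O(n^{-D})$ for every $D$. Multiply (4.5) by $u^TU_1$, for a unit vector $u$, and take expectations. This gives $u^T(\lambda-\bar\delta)\prec\kappa^2$ uniformly in $u$.

*Step 4: concentration.* Take $T=u^T(\tilde\delta-\xi)$ and $T_i=u^T(\tilde\delta^{(i)}-\xi^{(i)})$. By (4.3),
$$T-T_i=u^T(M_i-I/n)U_i\tilde r_i+n^{-1}u^TU_i(\tilde r_i-r_i)+O_\prec(\kappa/n)\prec\sqrt\kappa/n.$$
Since $ET_1=u^T\lambda$, inequality (4.2) completes the proof of (b).

For (c), fix an interval $A\subset[0,1]$ and put $N=1+n|A|$. Let $T=\sum_{Z_j\in A}(\tilde r_j-r_j)$, and let $T_i$ be its leave-one-out version. Taylor's formula gives
$$T-T_i=1(Z_i\in A)(\tilde r_i-r_i)-V_i^TD_i+O\Big(\sum_{j\ne i,\,Z_j\in A}(U_j^TD_i)^2\Big),$$
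where $V_i=\sum_{j\ne i,\,Z_j\in A}\rho''(\eta_j+b_j+U_j^T\tilde\delta^{(i)})U_j$. This vector does not involve observation $i$, and $V_i\prec\sqrt{N(N+d)}$ by Lemma 4.1. The last term is $O_\prec(Nd/n^2)$. Hence
$$T-T_i\prec1(Z_i\in A)\sqrt\kappa+\sqrt{N(N+d)}/n.$$
By (4.2), $T-ET\prec\sqrt{\kappa N}+N/\sqrt n$. By (4.6), $ET\prec\kappa^2N$.

These bounds hold simultaneously for all $A$ with endpoints in $n^{-1}\mathbb Z$. Given $J$, take the smallest such $A$ containing $\{Z_i:i\in J\}$. It has $N\prec|J|$ and contains $O_\prec(1)$ further observations, each contributing $O_\prec(\sqrt\kappa)$. This proves (c). □

### 4.3 The Isotonic Fit near the Auxiliary Estimator

From now on the observations are sorted. Put
$$\tilde\beta=\beta_0+\tilde\delta,\qquad \psi^*=\psi_0+b-m^T\tilde\delta.$$
The supremum and Lipschitz constant of $\psi^*-\psi_0$ are $O_\prec(\sqrt\kappa)$. So w.o.p. all difference quotients of $\psi^*$ lie in $[c,C]$.

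We consider $\beta=\tilde\beta+u$ with $\|u\|\le n^{-5/12}$. The bounds in this subsection and the next are deterministic consequences of Lemmas 4.1 and 4.2, so their exceptional events do not depend on $u$. Put
$$\eta_i^u=\beta^TX_i+\psi^*(Z_i)=\tilde\eta_i+X_i^Tu,\qquad r_i^u=\Delta_i-\rho'(\eta_i^u).$$
We have $\sqrt d\,\|u\|\le n^{-\gamma/2}$ and $\kappa^2\le n^{-1/3-2\gamma}$. By Lemma 4.1(b),
$$\sum_J|r_i^u-\tilde r_i|\le\sum_J|X_i^Tu|\prec\big(|J|+\sqrt{d|J|}\big)\|u\|.$$
Combining this with Lemma 4.2, we obtain w.o.p., for all $u$ and $J$,
$$\max_i|\eta_i^u-\eta_i|\le n^{-c},\qquad \Big|\sum_J(r_i^u-r_i)\Big|\le n^{-c}\big(|J|^{1/2}+n^{-1/3}|J|\big).\tag{4.7}$$
Write $\hat\psi^u=\hat\psi^{(\beta)}$ and $f_i=\hat\psi_i^u-\psi^*(Z_i)$, and let $e_i$ be the residuals in (2.1).

**Lemma 4.3** *Uniformly in $\|u\|\le n^{-5/12}$,*
$$|f_i|\wedge1\prec n^{-1/3}+i^{-1/2}+(n+1-i)^{-1/2},\qquad \max_j\Big|\sum_{i\le j}e_i\Big|\prec n^{1/3}.$$

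*Proof.* Let $l$ be the first index in the block of $i$. Put $j=\min(n,i+\lceil n^{2/3}\rceil)$, $J=[l,j]$ and $y=\min\{1,\hat\psi^u_i-\psi^*(Z_j)\}$. If $y>0$, then $f_k\ge y$ for $k\in J$, so (2.1) and (4.1) give
$$0\le\sum_Je_k\le\sum_Jr_k^u-cy\sum_Jw_k.$$
By (4.7) and Lemma 4.1, $y\prec|J|^{-1/2}+n^{-1/3}$. Also $|J|\ge\min(n^{2/3},n+1-i)$ and $\psi^*(Z_j)-\psi^*(Z_i)\prec n^{-1/3}$. This bounds the positive part of $f_i$. The negative part is symmetric.

If $i<j$ lie in one block and in $[n^{2/3},n-n^{2/3}]$, then $c(Z_j-Z_i)\le f_i-f_j\prec n^{-1/3}$. Every block therefore has $O_\prec(n^{2/3})$ elements. By (2.1), $\sum_{i\le j}e_i$ reduces to a sum over part of one block. Since $|e_i-r_i^u|\le|f_i|\wedge1$, the first bound and (4.7) give the second. □

Let $\mathcal I=\{i:n^{1/3}<i\le n-n^{1/3}\}$. Since $f$ is a difference of two monotone vectors, Lemma 4.3 gives
$$\max_{\mathcal I}|f_i|\prec n^{-1/6},\quad \sum_{\mathcal I}f_i^2\prec n^{1/3},\quad \sum_{\mathcal I}f_i^4\prec n^{-1/3},\quad \mathrm{TV}(f1_{\mathcal I})\le C\ \text{ w.o.p.}\tag{4.8}$$

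### 4.4 Proof of Theorem 3.1

Let $\Pi(u)=\inf_\psi L(\tilde\beta+u,\psi)$, and let $\Gamma(u)=\sum X_ie_i$, with residuals computed at $u$. We first show that w.o.p., whenever $u$ and $u+t$ have norm at most $n^{-5/12}$,
$$\tfrac n2(1-n^{-c})\|t\|^2-O_\prec(n^{4/9})\|t\|\ \le\ \Pi(u+t)-\Pi(u)+\Gamma(u)^Tt\ \le\ \tfrac n2(1+n^{-c})\|t\|^2.\tag{4.9}$$

Let $\psi^\dagger$ be a nondecreasing vector with the same infinite entries as $\hat\psi^u$. Put $k_i=\psi_i^\dagger-\hat\psi_i^u$, with $k_i=0$ at the infinite entries. Then
$$L(\tilde\beta+u+t,\psi^\dagger)-\Pi(u)+\Gamma(u)^Tt=-\sum e_ik_i+\sum\mathcal R_i,$$
where the Taylor remainders satisfy $0\le\mathcal R_i\le(X_i^Tt+k_i)^2/8$. By (2.1) and summation by parts, $-\sum e_ik_i\ge0$. Equality holds if $\psi^\dagger$ is constant on the blocks of $\hat\psi^u$.

For both choices of $\psi^\dagger$ below, the old and new linear predictors are within $n^{-c}$ of $\eta_i$ on $\mathcal I$. With $\pi_i=\{k_i+m(Z_i)^Tt\}1_{\mathcal I}(i)$, (4.1) therefore gives
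$$\mathcal R_i=\tfrac12\{1+O(n^{-c})\}\,w_i(U_i^Tt+\pi_i)^2,\qquad i\in\mathcal I.$$
By Lemma 4.1(b,c), $\sum_{\mathcal I}w_i(U_i^Tt)^2=n\{1+O(n^{-c})\}\|t\|^2$.

*Lower bound.* Take $\psi^\dagger=\hat\psi^{u+t}$. By (4.8) and (A.3), $\mathrm{TV}(\pi)\le C$. Lemma 4.1(d), the bound $1/w_i\prec1$ and Young's inequality give
$$2\Big|t^T\sum w_iU_i\pi_i\Big|\le\sum w_i\pi_i^2+O_\prec(d+n^{5/9})\|t\|^2+O_\prec(n^{4/9})\|t\|.$$
Expand the square and discard the nonnegative remainders outside $\mathcal I$. This gives the lower bound.

*Upper bound.* We use the least favourable perturbation of Murphy and van der Vaart (1997), which BMM also use. Extend $\psi_0^{-1}$ by constants outside the range of $\psi_0$, and take
$$\psi_i^\dagger=\hat\psi_i^u-t^Tm(\psi_0^{-1}(\hat\psi_i^u)).$$
This vector is nondecreasing for large $n$, because $m\circ\psi_0^{-1}$ is Lipschitz and $\|t\|\to0$. It is constant on blocks. By (4.8), $|\pi_i|\le n^{-c}\|t\|$. By Lemma 4.1(b), the remainders outside $\mathcal I$ sum to $O_\prec(n^{1/3}+d)\|t\|^2$. This proves (4.9).

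*The gradient at zero.* By Lemma 4.2(a),
$$\Gamma(0)=\sum U_i(e_i-\tilde r_i)+\sum m(Z_i)e_i.$$
The second sum is $O_\prec(n^{1/3})$, by summation by parts and Lemma 4.3. In the first, the indices outside $\mathcal I$ contribute $O_\prec(n^{1/3}+\sqrt d\,n^{1/6})$. On $\mathcal I$,
$$e_i-\tilde r_i=-w_if_i+O(|\tilde\eta_i-\eta_i||f_i|+f_i^2).$$
Apply Lemma 4.1(d) to the leading term and Lemma 4.1(b) to the remainder, using (4.8). The result is $\Gamma(0)\prec\sqrt d\,n^{1/6}+n^{4/9}$.

*Conclusion.* By (4.9) at $u=0$, w.o.p. $\Pi(t)>\Pi(0)$ on the sphere $\|t\|=n^{-5/12}$. By convexity, $\Pi$ attains its minimum, and all its minimizers lie inside that sphere. Using (4.9) again, $\hat u=\hat\beta-\tilde\beta$ satisfies
$$\hat u\prec\sqrt\kappa\,n^{-1/3}+n^{-5/9}\le n^{-5/12-c}.\tag{4.10}$$
The upper bound in (4.9) forces $\Gamma(\hat u)=0$. Then (4.9) at $u=\hat u$ gives (3.3), because $n^{4/9}=o(\sqrt n)$.

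Finally, write
$$\hat\beta-\beta_0-\bar\delta-\xi=(\tilde\delta-\xi-\lambda)+V,\qquad V=\hat u+\lambda-\bar\delta\prec\sqrt\kappa\,n^{-1/3}+n^{-5/9}+\kappa^2.$$
Conditionally on $x$, Lemma 4.2(b) gives $a^T(\tilde\delta-\xi-\lambda)\prec\sqrt\kappa\,\sigma_n$. Under (A.4)(a), conditioning on the sample gives $a^TV=O_p(\|V\|)=o_p(\tau_n)$. Under (A.4)(b), $\|V\|=o_p(n^{-1/2})$, so $|a^TV|\le\sigma_n\,o_p(1)$. This proves (3.2). □

### 4.5 Proofs of Lemma 3.1, Theorem 3.2 and Corollary 3.1

We use the following elementary fact.

**(F)** Suppose that convex functions $\Psi_n$ on $\mathbb R^2$ converge locally uniformly to a coercive $\Psi$, and that $(p_n,\zeta_n)\to(p,\zeta)\in[0,1]\times\mathbb R$. Then the infimum of $\Psi_n(g,s)$ on the line $(1-p_n)s+p_ng=\zeta_n$ converges to that of $\Psi$ on the limiting line.

Indeed, by convexity each sublevel set of $\Psi_n$ eventually lies in a fixed compact set, and on that set both the functions and the lines converge.

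**Proof of Lemma 3.1:** (a) Let $h^-(s)$ and $h^+(s)$ be minimizers in the two terms defining $Q(s)$. They are nonzero for all $s$, since $\liminf W(h)/|h|=-\infty$ on both sides of zero. The function $Q$ is a difference of finite concave functions, and $Q'=h^+-h^->0$ almost everywhere. Also $Q(s)\to\pm\infty$ as $s\to\pm\infty$. So $Q$ has a unique zero $s_*$.

The global minimizer $h(s)$ of $W(h)+h^2-sh$ is $h^-(s)$ for $s<s_*$ and $h^+(s)$ for $s>s_*$. For almost every $s$, up to endpoints, $\{g_{1,1}>s\}=(h(s),\infty)$. Hence $s_*=\hat s$. Likewise $\{g^0_{1,1}>s\}$ is $(h^-(s),\infty)$ for $s<0$ and $(h^+(s),\infty)$ for $s>0$. By Fubini's theorem and integration by parts,
$$\mathbb D=\iint2s\{1(g_{1,1}(h)>s)-1(g^0_{1,1}(h)>s)\}\,dh\,ds=\int_0^{\hat s}2sQ'(s)\,ds=\mathbb D(0).$$

(b) We have $\mathbb D\le2|\hat s\,Q(0)|$. The variable $\hat s$ is distributed as twice a Chernoff variable, and so has all moments (Groeneboom, 1989). So does $Q(0)$, since $h^2\ge|h|-1/4$. For $s\ne0$,
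$$\mathbb D(s)-\mathbb D=2\int_0^sQ>2sQ(0),$$
and $EQ(0)=0$ by reflection.

(c) By (F), $\mathbb L_p(0)$ is almost surely continuous in $p$. It therefore suffices to show that each $F_p$ has no atoms. For $p>0$ and given $W$, $\mathbb L_p(0)$ is a nonnegative convex function of $G$ with exactly one zero. It takes each value at most twice.

For $p=0$, write $W(h)=W^\circ(h)+N\arctan h$, with $N$ a nondegenerate normal variable independent of $W^\circ$. This is possible because the derivative of $\arctan$ is square integrable. Given $W^\circ$, each $Q(s)$ is strictly decreasing in $N$. Hence
$$\operatorname{sign}(\hat s)\,\mathbb D=2\int_0^\infty\max(-Q,0)-2\int_{-\infty}^0\max(Q,0)$$
is strictly increasing in $N$, and $\mathbb D$ has no atoms. □

**Proof of Theorem 3.2:** *Step 1: the local score.* Put $\ell_n=2\tau_n/\psi_0'(z_0)$, so that $n\tau_n^2\ell_nv(z_0)f_Z(z_0)=1$. Let $h_i=(Z_i-z_0)/\ell_n$ and $j(h)=\#\{i:h_i\le h\}$. Let $\bar a=a/\|a\|$, or any unit vector if $a=0$. Define
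$$W_n(h)=\tau_n\sum_ir_i\{1(h_i\le h)-1(h_i\le0)\},\qquad G_n=\sqrt n\,\bar a^T\xi.$$

Given the covariates, $W_n$ is a partial sum process of independent centred variables bounded by $\tau_n$. Its variance function converges in probability to $|h|$. So $W_n\to_dW$ locally uniformly. Since $E(wU\mid Z)=0$, the variables $G_n$ and $W_n(h)$ are uncorrelated. Lyapunov's theorem gives $(W_n,G_n)\to_d(W,G)$ along every deterministic sequence $\bar a$. As $x$ is independent of the sample, $(W_n,G_n,p_n)\to_d(W,G,p)$.

For $\|u\|\le n^{-5/12}$, put
$$\beta=\tilde\beta+u,\qquad y=y(u,s)=\psi^*(z_0)-m(z_0)^Tu+\tau_ns.$$
The $i$th increment of $S_{\beta,y}$ is
$$r_i^u+\big[\rho'(\eta_i^u)-\rho'\big(\eta_i^u-\{\psi^*(Z_i)-y\}\big)\big].\tag{4.11}$$
For bounded $h_i$ and $s$, the bracket equals $\tau_nw_i\{2h_i-s+o_p(1)\}$, uniformly. By (4.7) and the law of large numbers,
$$\tau_nS_{\beta,y}(j(h))=W_n(h)+h^2-sh+o_p(1),\tag{4.12}$$
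uniformly in $u$ and in bounded $h$ and $s$.

*Step 2: localization.* Fix $M$ and let $|s|\le M$. There is a constant $H_0$ such that w.o.p. $\psi^*(Z_i)-y\ge\tau_n$ whenever $h_i>H_0$. For these indices the bracket in (4.11) is at least $\tau_nw_i/2$. For the $O_p(\tau_n^{-2})$ indices with $0<h_i\le H_0$, it is at least $-(M+1)\tau_n$.

Put $J=(j_0,j]$ and $k=\tau_n^2|J|$. By (4.7) and Lemma 4.1(c), uniformly for $k\ge1$,
$$\tau_nS_{\beta,y}(j)\ge\tau_n\sum_Jr_i+ck-O_p(1).$$
By the Hájek–Rényi inequality, applied given the covariates, the probability that $|\tau_n\sum_Jr_i|>ck/2$ for some $k\ge k_0$ is $O(1/k_0)$. The same argument applies to the left of $z_0$.

Now $S_{\beta,y}(j_0)=0$. So, with probability arbitrarily close to one, both minima in $Q_\beta(y)$ are attained in a fixed bounded range of $h$, simultaneously for all $u$ and $|s|\le M$. By (4.12), the functions $s\mapsto\tau_nQ_\beta(y(u,s))$ converge in distribution to $Q$, uniformly in $u$ and locally uniformly in $s$. Since $Q$ is strictly increasing, their zeros converge to $\hat s$. Proposition 1 gives
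$$\sup_{\|u\|\le n^{-5/12},\ |s|\le M}\big|R_n(\tilde\beta+u,y(u,s))-\mathbb D_n(s)\big|\to_p0,\tag{4.13}$$
where $\mathbb D_n(s)=R_n(\tilde\beta,y(0,s))$ and $(\mathbb D_n,G_n,p_n)\to_d(\mathbb D(\cdot),G,p)$.

*Step 3: profiling.* For $t\in\mathbb R^d$ take $u=\hat u+t/\sqrt n$, so that $\beta=\hat\beta+t/\sqrt n$. Put
$$\Phi_n(t,s)=\mathrm{lrtbeta}_n(\beta)+R_n(\beta,y(u,s)).$$
This function is convex, because $(t,s)\mapsto(\beta,y)$ is an affine bijection. By (3.3), (4.10) and (4.13),
$$\Phi_n(t,s)=\|t\|^2+\mathbb D_n(s)+o_p(1)$$
uniformly on bounded sets. By (3.3) and convexity, $\Phi_n(t,s)\ge M^2-o_p(1)$ for all $\|t\|\ge M$ and all $s$. Hence the convex function $\Psi_n(g,s)=\inf\{\Phi_n(t,s):\bar a^Tt=g-G_n\}$ satisfies
$$\Psi_n(g,s)=(g-G_n)^2+\mathbb D_n(s)+o_p(1)$$
locally uniformly.

By the definition of $\psi^*$ and (3.2),
$$\begin{aligned}\beta^Tx+y(u,s)&=\theta_0+b(z_0)+a^T(\beta-\beta_0)+\tau_ns\\&=\theta_0+B_n+\nu_n\{p_n(G_n+\bar a^Tt)+(1-p_n)s+\epsilon_n\},\end{aligned}$$
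where $\epsilon_n\to_p0$ does not depend on $(t,s)$. Thus (2.2) becomes
$$\mathrm{lrt}_n(\theta_0+B_n+\nu_n\zeta)=\inf\{\Psi_n(g,s):(1-p_n)s+p_ng=\zeta-\epsilon_n\}.$$
Skorokhod's representation and (F) give the asserted process convergence.

The limit $\mathbb L_p$ is nonnegative and convex, and its only zero is $(1-p)\hat s+pG$. Convexity of $\mathrm{lrt}_n$ now gives the divergence for $|\zeta_n|\to_p\infty$ and the convergence of the rescaled zeros. One zero of $\mathrm{lrt}_n$ is $\hat\beta^Tx+\hat\psi(z_0)$. □

**Remark 4.1:** If $d\le n^{2/3-\gamma}$, we may replace $b$ by zero in $\tilde L$ and $\psi^*$. Then $\kappa^2$ becomes $\kappa\le n^{-1/3-\gamma}$ in (4.6) and Lemma 4.2(c), and (4.7) still holds. Lemma 4.2(b) is unchanged, and the omitted term $b(z_0)$ is $o(\tau_n)$. The proofs of Theorems 3.1 and 3.2 then use no regularity of $q$. They use the continuity of $v$ only at $z_0$, in Step 1 above.

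**Proof of Corollary 3.1:** Apply Theorem 3.2 at $\zeta_n=-B_n/\nu_n$.

In (i), $p_n\to0$ and $B_n=O(\kappa)$, which gives the stated limits. If $n^{1/3}B_n\not\to0$, then along a subsequence the statistic either diverges or converges to $\mathbb D(s)$ with $s\ne0$. By Lemma 3.1(b), that law differs from the law of $\mathbb D$.

In (ii), $B_n=O_p(\kappa)$ and $\nu_n\ge c\|x\|/\sqrt n$, so $\zeta_n=O_p(\sqrt\kappa)$. Since $E\|x\|^2\le Kd$, the norm $\|x\|$ has exact order $\sqrt d$ in probability. The claims about $p$ follow from $\sigma_n/\tau_n\asymp n^{-1/6}\|x-m(z_0)\|$. □

### 4.6 Proof of Theorem 3.3

Take $u=\hat u$ and $J=J_n$. W.o.p. $|J|\asymp n^{3/4}$, and Lemma 4.3 gives $\max_J|f_i|\prec n^{-1/3}$. For $i\in J$,
$$r_i^u-e_i=w_if_i+O(n^{-c}|f_i|).$$
By (4.7) and Lemma 4.1(c), the average of $r_i^u$ over $J$ is $O_\prec(n^{-3/8}+n^{-1/3-c})$. By Lemma 4.3, the average of $e_i$ is $O_\prec(n^{-5/12})$. Hence the average of $w_if_i$ is $o_p(n^{-1/3})$.

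Replacing $w_i$ by $v(Z_i)$ changes this average by $O_\prec(n^{-3/8})$, by summation by parts, Lemma 4.1(c) and (4.8). Replacing $v(Z_i)$ by $v(z_0)$ changes it by $O_\prec(n^{-7/12})$. Therefore
$$|J|^{-1}\sum_Jf_i=o_p(n^{-1/3}).$$

On $A_n$, the function $\psi^*-\psi_0$ differs from $b(z_0)-m(z_0)^T\tilde\delta$ by $O_\prec(\sqrt\kappa\,n^{-1/4})=o_p(n^{-1/3})$. The average of $\psi_0(Z_i)$ over $J$ is $\bar\psi+O_p(n^{-5/8})$, where $\bar\psi=E\{\psi_0(Z)\mid Z\in A_n\}$. Using (4.10) and (3.2), we conclude that
$$\bar\theta=\beta_0^Tx+\bar\psi+B_n+\frac1n\sum_{i=1}^na^TU_ir_i+o_p(\nu_n).\tag{4.14}$$

The same argument applies to each half-sample, with $\gamma/2$ in place of $\gamma$. The constant $\bar\psi$ is unchanged, and by (3.1) the bias is $(n/n_k)B_n$. In $\hat B_n$, the terms $\beta_0^Tx+\bar\psi$ and the linear terms of (4.14) cancel exactly. This leaves $\hat B_n=B_n+o_p(\nu_n)$.

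By the bound on $\max_J|f_i|$, the numerator of $\hat\tau_n^3$ is $2n^{-1/4}\psi_0'(z_0)\{1+o_p(1)\}$. By (4.1) and (4.7), its denominator is $4n^{3/4}v(z_0)f_Z(z_0)\{1+o_p(1)\}$. So $\hat\tau_n/\tau_n\to_p1$.

By (3.3) and convexity, the set $\{\mathrm{lrtbeta}_n\le1\}$ lies between two balls centred at $\hat\beta$ with radii $\{1\pm o_p(1)\}/\sqrt n$. Hence
$$\hat\sigma_n=\{1+o_p(1)\}\|x\|/\sqrt n=\sigma_n+o_p(\nu_n),$$
and $\hat p_n-p_n\to_p0$.

Every subsequence has a further subsequence along which $p_n\to_dp$ for some $p$. Along it, Theorem 3.2 and Lemma 3.1(c) give
$$F_{\hat p_n}\big(\mathrm{lrt}_n(\theta_0+\hat B_n)\big)\to_dF_p(\mathbb L_p(0)),$$
which is uniform on $[0,1]$. This proves the coverage statement. By Lemma 3.1(c) and compactness, the upper $\alpha$-quantiles of $F_p$ are bounded in $p$. The divergence statement in Theorem 3.2 then shows that the length is $O_p(\nu_n)$. □
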